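# Inertial self-adaptive algorithms for inconsistent linear equations: the step-size threshold 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promkam, Sunthrayuth, Kesornprom and Tanprayoon introduced two inertial algorithms for the split common null-point problem, with a step size governed by a factor $\mu$ and summable increments $s_n$. We ask what these algorithms do when there is no solution. We treat inconsistent linear equations in Hilbert spaces that have a least-squares solution, with constant relaxation normalized to one. For every $\mu\in(0,2)$, the midpoints of consecutive iterates converge strongly to a least-squares solution. In finite dimensions, with no inertia or with prescribed, nonvanishing, summable inertia, the iterates themselves converge linearly from almost every start, provided $\mu\le3/2$ and the tails of $\sum s_n$ are square summable. The bound $3/2$ is sharp: without inertia and with $s_n=(n+1)^{-\sigma}$, every finite-dimensional inconsistent equation has an open set of nonconvergent starts if $\mu>3/2$ or $1<\sigma<1+1/(8-4\mu)$. For each $\mu\in(3/2,2)$ we also give a well-conditioned equation on which the iterates converge weakly but not strongly.

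**Mathematics Subject Classification:** 47J25; 65F20; 65K10

**Keywords:** Split common null-point problem; Inconsistent problem; Self-adaptive algorithm; Polyak step size; Least squares

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A,B$ maximal monotone operators on them, and $T:H_1\to H_2$ a bounded linear operator. The *split common null-point problem* [3] asks for a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).$$
When $A=0$ and $B$ is the normal cone of a singleton $\{b\}$, it is the equation
$$Tx=b. \tag{1.1}$$

Byrne [2] showed that, with a fixed step in $(0,2/\|T\|^2)$, the CQ algorithm finds a least-squares solution of a finite-dimensional split feasibility problem whenever there is one, even if $\Omega=\emptyset$. To avoid computing $\|T\|$, López et al. [9] used a step of Polyak's type [12], assuming $\Omega\neq\emptyset$. For (1.1) it is $\tau_n=P(x_n)$, where
$$P(x)=\frac{\mu\|Tx-b\|^2}{\|T^*(Tx-b)\|^2},\qquad 0<\mu<2. \tag{1.2}$$
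If $\Omega=\emptyset$, this ratio blows up at the least-squares solutions. Orabona and D'Orazio [10, Proposition 3] proved that in one dimension, with $\mu=1/2$, the iteration then converges to the minimizer only from a null set of starts. Orvieto et al. [11] and Zhang et al. [14] recovered convergence, in stochastic settings, by multiplying a running minimum of Polyak steps by a diminishing factor.

In 2023, Promkam et al. [13] proposed two inertial algorithms in Banach spaces. For (1.1), their step size is
$$\tau_{n+1}=\min\{P(u_n),\ \tau_n+s_n\}, \tag{1.3}$$
where $u_n$ is the extrapolated point and the increments $s_n$ are summable, as in Liu and Yang [8]. This rule has no diminishing factor, and it uses the ratio one iteration late. The weak-convergence theorems of [13] assume $\Omega\ne\emptyset$. However, the classification experiments there impose (1.1) with many more equations than unknowns, where this assumption cannot be expected to hold.

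This raises a question: *does rule (1.3), unchanged, find a least-squares solution when (1.1) is inconsistent?* Assume that such a solution exists and that the relaxation parameter of [13] equals one. Other constant values reduce to this case by rescaling. Our contributions are as follows.

1. For both algorithms and all starts, $(x_n+x_{n+1})/2$ converges strongly to a least-squares solution (Theorem 3.3).
2. Let $\dim H_1<\infty$, $\mu\le3/2$ and $\sum_n(\sum_{j\ge n}s_j)^2<\infty$. With no inertia, or with prescribed, nonvanishing, summable inertia, $x_n$ converges linearly from almost every start (Theorem 3.5). This reverses the almost-everywhere failure in [10], and needs neither $\|T\|$, nor the optimal residual, nor a diminishing factor.
3. Let $\dim H_1<\infty$ and $s_n=(n+1)^{-\sigma}$ with $\sigma>1$, and omit the inertia. Convergence fails on an open set if $\mu>3/2$ or $\sigma<1+1/(8-4\mu)$ (Theorem 3.6). In particular, $\sigma=1.1$ fails for every $\mu$.
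4. For $\mu>3/2$ and no inertia, there are equations on which no choice of $s_n$ restores strong convergence (Theorem 3.8). In infinite dimensions the convergence can be weak and not strong (Example 4.1).

The threshold comes from a two-cycle with step $2/\|T\|^2$, the value known as the edge of stability [4]. Because of the delay in (1.3), its linearization has characteristic polynomial $t^2-t+4-2\mu$. He et al. [7] also linearized at a period-two orbit, for the exact Polyak step on a consistent problem. Linearization does not suffice for Theorem 3.5, since the iteration is nonsmooth and time dependent, and the case $\mu=3/2$ is neutral. We use a volume estimate in logarithmic coordinates instead.

Section 2 collects the tools, Section 3 proves the results, and Section 4 gives examples.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $[a]_+=\max\{a,0\}$. Lebesgue measure is denoted by $\operatorname{vol}$, and "null" and "almost every" refer to it. A sequence converges *linearly* if its distance to its limit is $O(r^n)$ for some $r<1$. We put $M=T^*T$ and denote its spectral measure by $E$.

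**Lemma 2.1** (Hardy's inequality [6]). *If $a_n\ge0$, then $\sum_n\big(\frac{a_1+\dots+a_n}{n}\big)^2\le4\sum_na_n^2$.*

**Lemma 2.2** ([5]). *Let $Y\subset\mathbb R^l$ be measurable and $F:Y\to\mathbb R^l$ be $\Lambda$-Lipschitz. Then $F(Y)$ is measurable and $\operatorname{vol}F(Y)\le\Lambda^l\operatorname{vol}Y$. If $F$ is also injective, then $\int_{F(Y)}f=\int_Y(f\circ F)\,|\det DF|$ for every Borel function $f\ge0$.*

We also use the following elementary fact. For $0<k<1$, both roots of $t^2-t+k$ lie in the open unit disc. Hence a $2\times2$ matrix with this characteristic polynomial is a strict contraction in some norm.

## 3 Main results

The following assumptions are in force throughout.

- **(A1)** $T:H_1\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces, and $b\in H_2$.
- **(A2)** $\Gamma:=\operatorname{argmin}_x\|Tx-b\|$ is nonempty, and $d:=\min_x\|Tx-b\|>0$.

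**Algorithm 1.** Given $x_0,x_1\in H_1$ and $\tau_1>0$, compute
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=u_n-\tau_nT^*(Tu_n-b),\\ \tau_{n+1}=\min\{P(u_n),\ \tau_n+s_n\},\end{cases}$$
where $P=+\infty$ on $\Gamma$. We call the index $n$ *active* if $\tau_{n+1}=P(u_n)$.

The parameters satisfy the following conditions.

- **(C1)** $\mu\in(0,2)$, $s_n\ge0$, and $S_n:=\sum_{j\ge n}s_j<\infty$.
- **(C2)** $|\theta_n|\le\beta<1$, and one of the following holds:
  - (a) $\theta_n\ge0$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$;
  - (b) $\theta_n\le0$ and $\sum|\theta_n|\,\|x_n-x_{n-1}\|<\infty$;
  - (c) $\sum|\theta_n|<\infty$.

*Remark 3.1.* Applied to (1.1) with relaxation $\alpha_n\equiv1$, the first algorithm of [13] falls under (a) and the second under (b). For constant relaxation $\alpha$, replace $(\tau_n,\mu,s_n)$ by $(\alpha\tau_n,\alpha\mu,\alpha s_n)$. The threshold then reads $\alpha\mu\le3/2$.

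Dividing $T,b$ by $\|T\|$ and multiplying $\tau_n,s_n$ by $\|T\|^2$ does not change the iterates. **In all proofs we therefore take $\|T\|=1$**, and we write
$$v_n=\tau_n-2,\qquad W_n=v_n+S_n,\qquad k=4-2\mu.$$
If $x^\dagger\in\Gamma$ and $e=x-x^\dagger$, then $\|Tx-b\|^2=d^2+\langle Me,e\rangle$ and
$$P(x)=\mu\,\frac{d^2+\langle Me,e\rangle}{\|Me\|^2}=\mu+\mu\,\frac{d^2+\langle M(I-M)e,e\rangle}{\|Me\|^2}. \tag{3.1}$$

The convergence assertion in the next lemma is [13, Lemma 3.3].

**Lemma 3.2.** *We have $W_{n+1}\le W_n$, with equality if $n$ is not active. Moreover, $\tau_n\to\tau_\infty>0$ and $\sum_{n\ge N}|\tau_{n+1}-\tau_n|\le\tau_N-\tau_\infty+2S_N$.*

*Proof.* The first claim follows from the step-size rule. Since $P>\mu$, we have $\tau_n\ge\min\{\tau_1,\mu\}$, so $W_n$ and $\tau_n$ converge and $\tau_\infty>0$. Finally, $|\tau_{n+1}-\tau_n|\le W_n-W_{n+1}+s_n$. □

**Theorem 3.3.** *Every sequence $\{x_n\}$ generated by Algorithm 1 is bounded, and there is $x^\dagger\in\Gamma$ with the following properties.*

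*(i) $(x_n+x_{n+1})/2\to x^\dagger$.*

*(ii) $(\tau_\infty M-2I)(x_n-x^\dagger)\to0$. In particular, $x_n\rightharpoonup x^\dagger$ if $2/\tau_\infty$ is not an eigenvalue of $M$.*

*(iii) $\limsup\|Tx_n-b\|^2\le2d^2/(2-\mu)$. If infinitely many indices are active, then $\|Tx_n-b\|^2\to2d^2/(2-\mu)$ along them, and $\{x_n\}$ does not converge strongly.*

*Proof.* Since $E(\{0\})(x_{n+1}-x_n)=\theta_nE(\{0\})(x_n-x_{n-1})$, the sequence $E(\{0\})x_n$ converges linearly. As $\Gamma$ is a translate of $\ker M$, we can choose $x^\dagger\in\Gamma$ so that $e_n=x_n-x^\dagger$ satisfies $E(\{0\})e_n\to0$. With $f_n=u_n-x^\dagger$, we have $e_{n+1}=(I-\tau_nM)f_n$ and
$$\tau_{n+1}\|Mf_n\|^2\le\mu\big(d^2+\langle Mf_n,f_n\rangle\big), \tag{3.2}$$
with equality at active indices.

Choose $c,\delta>0$ and $N$ such that $\mu+\delta\le\tau_nc\le2$ for $n\ge N$. For a Borel set $J\subset[0,c]$, put $\varphi_n=\|E(J)e_n\|^2$. For $n\ge N$,
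$$\varphi_{n+1}\le\|E(J)f_n\|^2=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\|E(J)(x_n-x_{n-1})\|^2.$$
In case (a), summing the positive parts of $\varphi_{n+1}-\varphi_n$, as in Alvarez and Attouch [1], gives
$$\sup_{n\ge N}\varphi_n\le\frac1{1-\beta}\Big(\varphi_N+2\sum_n\theta_n\|E(J)(x_n-x_{n-1})\|^2\Big).$$
In case (b), $\varphi_{n+1}\le\max\{\varphi_n,\varphi_{n-1}\}$. In case (c), the same holds with the extra factor $(1+2|\theta_n|)^2$. So in each case there is a finite Borel measure $\nu$ such that
$$\sup_{n\ge N}\|E(J)e_n\|^2\le\nu(J)\quad\text{for all Borel }J\subset[0,c]. \tag{3.3}$$

By (3.2) and the spectral theorem,
$$c\delta\,\|E((c,\infty))f_n\|^2\le\mu d^2+\mu c\,\|E([0,c])f_n\|^2\qquad(n\ge N).$$
Hence $\{f_n\}$ and $\{e_n\}$ are bounded. Condition (C2) now gives $f_n-e_n\to0$, so
$$e_{n+1}-(I-\tau_\infty M)e_n\to0. \tag{3.4}$$

For $\eta\in(0,1)$, let $J_1=\{\lambda:\eta\le\tau_\infty\lambda\le2-\eta\}$, $J_2=\{\lambda:\tau_\infty\lambda\ge2+\eta\}$ and $L_j=\limsup\|E(J_j)e_n\|$. By (3.4), $L_1\le(1-\eta)L_1$ and $L_2\ge(1+\eta)L_2$, so $L_1=L_2=0$. Also $\nu((0,\eta/\tau_\infty))\to0$ as $\eta\to0$. With (3.3), this shows that $E(J)e_n\to0$ whenever $J$ is at positive distance from $2/\tau_\infty$. This proves (ii), and (i) follows from (3.4).

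By (ii), the left side of (3.2) equals $2\langle Me_n,e_n\rangle+o(1)$. Thus $(2-\mu)\langle Me_n,e_n\rangle\le\mu d^2+o(1)$, with equality along active indices. This gives the residual statements in (iii). A strong limit would equal $x^\dagger$ by (i), and its squared residual is $d^2<2d^2/(2-\mu)$. □

To obtain convergence of the iterates themselves, we add one condition.

- **(C3)** $\dim H_1<\infty$. The sequence $\{\theta_n\}$ does not depend on the start, $\sum|\theta_n|<\infty$, and either all $\theta_n$ vanish or none does.

Take an orthonormal eigenbasis of $M$ on $(\ker M)^\perp$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m>0$. Let $\xi_n,\eta_n\in\mathbb R^m$ be the coordinates of $x_n-x^\dagger$ and $u_n-x^\dagger$. They do not depend on the choice of $x^\dagger\in\Gamma$. The *state* at time $n$ is $\omega_n=(\xi_{n-1},\xi_n,\tau_n)$, or $(\xi_n,\tau_n)$ when there is no inertia. It determines all later states.

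**Lemma 3.4.** *Assume (C3).*

*(i) For each $n$ and each null set $Z$ of states, the starts with $\omega_n\in Z$ form a null set.*

*(ii) For almost every start, all $\xi^i_n,\eta^i_n$ are nonzero, and $\xi^i_{n+1}/\xi^i_n\to1-\tau_\infty\lambda_i$ for every $i$ with $\tau_\infty\lambda_i\ne1$.*

*Proof.* (i) Regard $P$ as a function of $\eta$. The map $(\eta_n,\tau_n)\mapsto(\xi_{n+1},\tau_{n+1})$ has two rational branches, with Jacobians
$$\det(I-\tau M)\quad\text{and}\quad\det(I-\tau M)\,\langle\nabla P(\eta),(I-\tau M)^{-1}M\eta\rangle.$$
At $\tau=0$ and $\eta=(1,0,\dots,0)$, these equal $1$ and $-2\mu d^2$. Each branch is therefore a local diffeomorphism off a null set, so preimages of null sets are null. When $\theta_n\ne0$, the map $\omega_n\mapsto(\xi_n,\eta_n,\tau_n)$ is a linear isomorphism. Induction on $n$ proves (i).

(ii) Nonvanishing follows from (i), and the limit is immediate without inertia. Otherwise, fix $i$ with $\tau_\infty\lambda_i\ne1$ and put $R_n=\xi_n^i/\xi^i_{n-1}$. Then
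$$R_{n+1}=(1-\tau_n\lambda_i)(1+\theta_n-\theta_n/R_n). \tag{3.5}$$
If $R_n\not\to0$, then $\theta_n/R_n$ is arbitrarily small at some arbitrarily late indices. From such an index on, (3.5) keeps $R_n$ away from zero, so $R_n\to1-\tau_\infty\lambda_i$. This is Poincaré's dichotomy for linear recurrences. It remains to exclude $R_n\to0$.

Let $Z_{K,N}$ consist of the states at time $N$ whose runs satisfy
$$|\omega_n|\le K,\qquad|1-\tau_n\lambda_i|\ge1/K,\qquad0<|R_n|\le1/(4K)\qquad(n\ge N).$$
By (i), it suffices to show that $Z_{K,N}$ is null for each integer $K$ and all large $N$.

On $\{|\omega|\le K\}$, the maps $\omega_n\mapsto\omega_{n+1}$ have a common Lipschitz constant $\Lambda\ge1$. Indeed, $1/P$ is smooth, and $P$ may be replaced there by $\min\{P,K+S_1\}$. Rewrite (3.5) as
$$R_n=\frac{\theta_n}{1+\theta_n-R_{n+1}/(1-\tau_n\lambda_i)}.$$
The denominator is at least $1/2$ once $|\theta_n|\le1/4$. Writing $\delta$ for the difference between two runs from $Z_{K,N}$, we obtain
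$$|\delta R_n|\le C_K|\theta_n|\big(|\delta R_{n+1}|+\Lambda^{n-N}|\delta\omega_N|\big).$$
Take $N$ so large that $C_K|\theta_n|\le\min\{1/(2\Lambda),1/(4K)\}$ for $n\ge N$. Iterating gives $|\delta R_N|\le|\delta\omega_N|/(2K)$.

If the two states differ only in the coordinate $\xi^i_N$, then $|\delta\omega_N|=|\xi^i_{N-1}|\,|\delta R_N|\le|\delta\omega_N|/2$, so they coincide. By Fubini's theorem, $Z_{K,N}$ is null. □

**Theorem 3.5.** *Assume (C3), $\mu\le3/2$ and $\sum_nS_n^2<\infty$. Then, for almost every $(x_0,x_1,\tau_1)$, we have $\tau_\infty<2/\|T\|^2$, and $\{x_n\}$ converges linearly to a point of $\Gamma$.*

*Proof.* We consider only runs with the properties in Lemma 3.4(ii). If $\tau_\infty>2$, then $\xi^1_n$ is unbounded, contrary to Theorem 3.3. If $\tau_\infty<2$, then eventually $|\xi_{n+1}|\le r\max\{|\xi_n|,|\xi_{n-1}|\}$ for some $r<1$, which gives linear convergence. If $\tau_\infty=2$ and only finitely many indices are active, then $\tau_N=2-S_N$ for some $N$. This occurs on a null set by Lemma 3.4(i).

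Call a run *bad* if $\tau_\infty=2$ and infinitely many indices are active. We show that bad runs start from a null set.

*Step 1: Coordinates.* Let $\mathcal I=\{i:\lambda_i\ne1/2\}$. Omitting the time index, define
$$c=\log(P(u)-\mu),\qquad a_i=\log|\eta^i/\eta^1|\quad(i\in\mathcal I\setminus\{1\}),\qquad z=(c,(a_i),\tau)\in\mathbb R^l,$$
$$y_i=\xi^i/\eta^i\quad(i\in\mathcal I),\qquad y_i=(\xi^i,\eta^i)^{\mathsf T}/\eta^1\quad(i\notin\mathcal I).$$
Put $w_i=(\eta^i/\eta^1)^2$, $L=\sum_i\lambda_i^2w_i\ge1$ and $D=\sum_i\lambda_i(1-\lambda_i)w_i$. By (3.1),
$$e^cL-\mu D=\mu d^2/(\eta^1)^2. \tag{3.6}$$
Thus $(z,y)$ is a smooth coordinate system for the state on each open orthant of $\eta$. Without inertia we have $\xi=\eta$, and the coordinates are $z$ together with one component of each $y_i$, $i\notin\mathcal I$.

Let primes denote time $n+1$, and put $\theta=\theta_{n+1}$. For $i\in\mathcal I$,
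$$g_i:=\frac{\eta'^{\,i}}{\eta^i}=(1+\theta)(1-\tau\lambda_i)-\theta y_i,\qquad a_i'=a_i+\log\Big|\frac{g_i}{g_1}\Big|,\qquad y_i'=\frac{1-\tau\lambda_i}{g_i}. \tag{3.7}$$
For $i\notin\mathcal I$,
$$y_i'=\frac1{g_1}\begin{pmatrix}0&1-\tau/2\\-\theta&(1+\theta)(1-\tau/2)\end{pmatrix}y_i. \tag{3.8}$$
Applying (3.6) at both times gives
$$c'=c-2\log|g_1|+\log\frac{L+\mu e^{-c}(g_1^2D'-D)}{L'},\qquad\tau'=\min\{\mu+e^c,\tau+s_n\}. \tag{3.9}$$

*Step 2: Bounds along a bad run.* By Lemma 3.4(ii), $y_i\to1$ for $i\in\mathcal I$, so $g_i=1-\tau_n\lambda_i+O(|\theta_{n+1}|)$. Since $\eta^1_n$ is bounded, the partial sums of $\sum\log|1+v_n|$ are bounded above.

We have $W_n\downarrow0$, so $v_n\ge-S_n$. Hence $\log(1+v_n)\ge v_n/2-2S_n$ for large $n$, and
$$nW_n\le\sum_{j\le n}W_j\le C+5\sum_{j\le n}S_j.$$
Thus $|v_n|=O(\varepsilon_n)$, where $\varepsilon_n=(1+S_1+\dots+S_n)/n$. The sequence $\{\varepsilon_n\}$ decreases, and $\sum\varepsilon_n^2<\infty$ by Lemma 2.1.

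Fix $\rho\in(0,1)$ larger than every $|1-2\lambda_i|$ with $\lambda_i<1$. By (3.7) and (3.8), each bad run admits an integer $K$ such that, for all $n\ge K$,
$$\begin{gathered}|v_n|\le K\varepsilon_n,\qquad e^{c}\ge\tfrac14,\qquad|y_i|\le2\ \ (i\in\mathcal I),\qquad|y_i|\le K\rho^n\ \ (i\notin\mathcal I),\\ e^{a_i}\le K\rho^n\ \ (\lambda_i<1),\qquad|a_i|\le K\ \ (\lambda_i=1).\end{gathered} \tag{3.10}$$
The bound on $e^c$ uses $e^{c_n}\ge\tau_{n+1}-\mu$. These inequalities define a convex set $U_n$ of pairs $(z,y)$.

Fix $K$, and then $N\ge K$ large in terms of $K$. Fix also $R>0$ and a value $y^*$. Let $Y$ be the Borel set of $z_N$ with $|z_N|\le R$ such that the run from $(z_N,y^*)$ satisfies (3.10) for $n\ge N$ and has infinitely many active indices. By Fubini's theorem, Lemma 3.4(i) and countable unions over $K$ and $R$, it suffices to prove $\operatorname{vol}Y=0$. All constants below are uniform on $Y$.

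*Step 3: Transport of volume.* Write (3.7)–(3.9) as
$$z_{n+1}=F_n(z_n)+h_n(z_n,y_n),\qquad y_{n+1}=\psi_n(z_n,y_n),$$
where
$$F_n(z)=\Big(c-2\log(\tau-1),\ \Big(a_i+\log\Big|\frac{1-\tau\lambda_i}{1-\tau}\Big|\Big)_i,\ \min\{\mu+e^c,\tau+s_n\}\Big).$$

The last component of $h_n$ is zero. On $U_n$, its other components are fixed smooth functions of the bounded quantities $e^{-c},\tau,\theta,y,e^{a_i}$. They vanish when $\theta=0$, $e^{a_i}=0$ for all $\lambda_i<1$, and $y_i=0$ for all $i\notin\mathcal I$. These last $y_i$ enter only through quadratic forms, and a derivative in $a_i$ carries a factor $e^{a_i}$. Hence the size and the Lipschitz constant of $h_n$ on $U_n$ are at most
$$\gamma_n=C(|\theta_{n+1}|+\rho^n),\qquad\text{where }\sum\gamma_n<\infty.$$
By (3.7) and (3.8), the Lipschitz constant of $\psi_n$ on $U_n$ is $O(\gamma_n+\varepsilon_n)$.

If $F_n(z)=(c',a',\tau')$, then
$$\tau=\max\Big\{\tau'-s_n,\ 1+\sqrt{(\tau'-\mu)e^{-c'}}\Big\},$$
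and $\tau$ then determines $c$ and $a$. Here $\tau'-\mu\in[1/4,3]$ and $c'$ is bounded below. So there is $\kappa>0$, independent of $n$ and of large $N$, with $|F_n(z)-F_n(\tilde z)|\ge\kappa|z-\tilde z|$ on $U_n$.

Consider two runs from $Y$. We have $\delta y_N=0$. If $|\delta y_n|\le|\delta z_n|$, then, since $N$ is large,
$$|\delta z_{n+1}|\ge(1-2\gamma_n/\kappa)\,|\delta F_n(z_n)|\ge\tfrac\kappa2|\delta z_n|\ge|\delta y_{n+1}|.$$
By induction this holds for all $n\ge N$. Along runs from $Y$, the correspondence $F_n(z_n)\mapsto z_{n+1}$ is therefore bi-Lipschitz, and its inverse has constant at most $(1-2\gamma_n/\kappa)^{-1}$.

Since $\prod_n(1-2\gamma_n/\kappa)^l>0$, repeated use of Lemma 2.2 gives, for every Borel set $Y'\subset Y$,
$$\operatorname{vol}\{z_n:z_N\in Y'\}\ \ge\ \frac1C\int_{Y'}\prod_{j=N}^{n-1}J_j\,dz_N,\qquad J_j=|\det DF_j(z_j)|. \tag{3.11}$$

*Step 4: The Jacobians.* Off the null set where the two branches meet, $J_n=1$ at inactive indices. At active indices,
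$$J_n=\frac{2(\tau_{n+1}-\mu)}{\tau_n-1}\ge\frac{1+2v_{n+1}}{1+v_n}, \tag{3.12}$$
because $\mu\le3/2$.

Put $\bar c_n=\log(\tau_{n+1}-\mu)$. Then $c_n\ge\bar c_n$, with equality at active indices, and
$$c_{n+1}-c_n=-2\log(1+v_n)+O(\gamma_n). \tag{3.13}$$
If $n>N$ is active, then $c_{n+1}-c_n\ge\bar c_{n+1}-\bar c_n$ and $c_n-c_{n-1}\le\bar c_n-\bar c_{n-1}$. By (3.13),
$$[v_n]_+\le C(\gamma_n+|v_{n+2}-v_{n+1}|),\qquad[-v_{n-1}]_+\le C(\gamma_{n-1}+|v_{n+1}-v_n|).$$
By Lemma 3.2, $\{v_n\}_{n\ge N}$ has uniformly bounded variation. It follows that
$$\sum_{n\ge N\text{ active}}(|v_n|+|v_{n+1}|)\le C.$$
By (3.12), the products in (3.11) are bounded below by a positive constant.

*Step 5: Conclusion.* Let $Y_n\subset Y$ be the set on which $n$ is active. On $Y_n$,
$$|\tau_n-2|\le C\varepsilon_n,\qquad|c_n-\log(2-\mu)|\le C\varepsilon_n.$$
Summing (3.13) and using $\sum_{j\ge N}v_j^2\le C$ gives $|\sum_{j=N}^{n-1}v_j|\le C$ on $Y_n$. The increment of $a_i$ at time $j$ is $\log|1-2\lambda_i|+C_iv_j+O(v_j^2+\gamma_j)$ for a constant $C_i$. Hence, at time $n$,
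$$\big|a_i-(n-N)\log|1-2\lambda_i|\big|\le C\quad\text{on }Y_n.$$

So the points $z_n$ with $z_N\in Y_n$ lie in one box of volume at most $C\varepsilon_n^2$. Steps 3 and 4 yield $\operatorname{vol}Y_n\le C\varepsilon_n^2$, which is summable. Every point of $Y$ belongs to infinitely many $Y_n$, so $\operatorname{vol}Y=0$ by the Borel–Cantelli lemma. □

We next show that neither the hypothesis on $\mu$ nor that on $\{s_n\}$ can be removed.

**Theorem 3.6.** *Let $\dim H_1<\infty$, $\theta_n\equiv0$ and $s_n=s(n+1)^{-\sigma}$, where $s>0$ and $\sigma>1$. Suppose that*
$$\mu>\frac32\qquad\text{or}\qquad\sigma<1+\frac1{8-4\mu}.$$
*Then there is a nonempty open set of $(x_1,\tau_1)$ for which $\tau_n\to2/\|T\|^2$ and $\{x_n\}$ does not converge.*

*Proof.* By Theorem 3.3(iii), it suffices to obtain $v_n\to0$ and infinitely many active indices. Let $x^\dagger$ be the projection of $x_1$ onto $\Gamma$. Write $x_n-x^\dagger=e_n'+e_n''$, where $e_n'$ is the component in $\ker(I-M)$.

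If $\tau_1=2$, $e_1''=0$ and $\|e_1'\|^2=\mu d^2/(2-\mu)$, the run is a two-cycle with $\tau_n\equiv2$. We take starts within a small distance $\zeta$ of such a point.

In this proof, put $c_n=\log\frac{P(x_n)-\mu}{2-\mu}$. Then
$$v_{n+1}=\min\{\tfrac k2(e^{c_n}-1),\ v_n+s_n\},\qquad c_{n+1}=c_n-2\log(1+v_n)+h_n, \tag{3.14}$$
where the second equation defines $h_n$.

Choose $\delta\in(0,1/4)$ and $\rho\in(0,1)$ such that $|1-\tau\lambda|\le\rho\min\{1,\tau-1\}$ for $|\tau-2|\le\delta$ and all eigenvalues $\lambda\in(0,1)$. Suppose that $|v_j|\le\delta$ for $j\le n$. Then $\|e_j''\|$ and $\|e_j''\|/\|e_j'\|$ are $O(\zeta\rho^j)$ for $j\le n+1$, and (3.1) gives $h_j=O(\zeta\rho^j)$ for $j\le n$.

*Case 1: $\mu>3/2$.* The map $(c,v)\mapsto(c-2\log(1+v),\frac k2(e^c-1))$ fixes the origin. Its derivative there has characteristic polynomial $t^2-t+k$ with $0<k<1$, so it is a local contraction in some norm.

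By induction, the run computed with $\tau_{n+1}=P(x_n)$ satisfies $|c_n|+|v_n|\le C\zeta\rho_1^n$ for some $\rho_1<1$. For small $\zeta$, this gives $v_{n+1}-v_n\le s_n$ for all $n$. So it is the run of Algorithm 1, and every index is active.

*Case 2: $\mu\le3/2$.* Now $k\ge1$ and $\epsilon:=\sigma-1<1/(2k)$. Choose $\kappa$ with
$$\frac\epsilon{1-\epsilon}<\kappa<\frac1{2k-1}\le1.$$
The tail $S_n$ is asymptotic to a positive multiple of $n^{-\epsilon}$, so $\sum_{j\le n}S_j\sim nS_n/(1-\epsilon)$. We claim that, for small $\zeta$ and all $n$,
$$|v_n|\le\delta,\qquad-S_n<v_n\le\kappa S_n. \tag{3.15}$$
For any fixed $N$, continuity gives (3.15) for $n\le N$ when $\zeta$ is small. Suppose that it holds up to some $n\ge N$. The $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in $N$ and in small $\zeta$.

By (3.14), $c_j\ge\log(1+2v_{j+1}/k)$ for $j<n$. In particular, $c_{n-1}\ge-\log2$. Sum the second equation in (3.14) and use $v\le\log(1+v)+v^2$ to obtain
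$$\sum_{j\le n-2}v_j\le C+\sum_{j\le n}S_j^2=o(nS_n).$$
Since $(n-2)W_{n+1}\le\sum_{j\le n-2}(v_j+S_j)$, we get
$$v_{n+1}\le\Big(\frac\epsilon{1-\epsilon}+o(1)\Big)S_{n+1}.$$

For the lower bound, if $n$ is inactive, then $W_{n+1}=W_n>0$. If $n$ is active, then
$$\begin{aligned}v_{n+1}\ge\tfrac k2c_n&\ge\tfrac k2c_{n-2}-kv_{n-2}-kv_{n-1}-o(S_n)\\&\ge-(k-1)v_{n-1}-kv_{n-2}-o(S_n)\\&\ge-\big((2k-1)\kappa+o(1)\big)S_{n+1}.\end{aligned}$$
If $N$ is large enough, with $S_N\le\delta$, these estimates prove (3.15) for $n+1$.

Thus $v_n\to0$ and $0<W_n\to0$. Since $W_n$ changes only at active indices, infinitely many indices are active. □

For these increments, $\sum S_n^2<\infty$ exactly when $\sigma>3/2$. Theorems 3.5 and 3.6 therefore give the following.

**Corollary 3.7.** *Fix any inconsistent equation with $T\ne0$ and $\dim H_1<\infty$. Let $\theta_n\equiv0$ and $s_n=s(n+1)^{-\sigma}$ with $s>0$.*

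*(i) If $\sigma>3/2$, the iterates converge from almost every start if and only if $\mu\le3/2$.*

*(ii) If $\mu=3/2$, almost-everywhere convergence holds for $\sigma>3/2$ and fails for $1<\sigma<3/2$.*

*(iii) If $1<\sigma\le9/8$, it fails for every $\mu\in(0,2)$.*

One might hope to pass $\mu=3/2$ by forbidding the step size to increase. The last theorem rules this out.

**Theorem 3.8.** *Let $\mu\in(3/2,2)$ and $\theta_n\equiv0$. There is $\varepsilon=\varepsilon(\mu)\in(0,1)$ with the following property. Suppose that the spectrum of $M$ lies in $[(1-\varepsilon)\|T\|^2,\|T\|^2]$ and is not a single point. Then there is a nonempty open set of $(x_1,\tau_1)$, independent of $\{s_n\}$, for which $\{\tau_n\}$ strictly decreases, every index is active, and $\{x_n\}$ does not converge strongly.*

*Proof.* Run the iteration with $\tau_{n+1}=P(x_n)$. It suffices to show that $\Delta_n:=\tau_n-\tau_{n+1}>0$ for all $n$. The run then agrees with Algorithm 1 for every $\{s_n\}$, and Theorem 3.3(iii) applies.

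Here $\Gamma=\{x^\dagger\}$. Let $e_n=x_n-x^\dagger$, let $\pi_n$ be the probability measure $\|E(\cdot)Me_n\|^2/\|Me_n\|^2$, and let $V_n\le\varepsilon^2$ be its variance. Put
$$p_n(\lambda)=(\tau_n\lambda-1)^2,\qquad G_n=\int p_n\,d\pi_n,\qquad\ell_n=\mu\int\frac{d\pi_n}\lambda,\qquad X_n=\frac{\mu d^2}{\|Me_n\|^2}.$$
Then
$$d\pi_{n+1}=\frac{p_n}{G_n}\,d\pi_n,\qquad X_{n+1}=\frac{X_n}{G_n},\qquad\tau_{n+1}=X_n+\ell_n. \tag{3.16}$$

Set $r_n=\Delta_n/V_n-8$. Since $0<k<1$, there is a norm $\|\cdot\|_*$, dominating the maximum norm, in which $(r,r')\mapsto(r',r'-kr)$ is a strict contraction. For suitable $0<\varepsilon\le\delta$, we show that the conditions
$$V_n>0,\qquad|\tau_n-2|\le\delta,\qquad\|(r_n,r_{n+1})\|_*\le1 \tag{3.17}$$
pass from $n$ to $n+1$. They imply $\Delta_n\ge7V_n>0$. Implied constants below depend only on $\mu$.

Assume (3.17). Then $\Delta_n,\Delta_{n+1}=O(\varepsilon^2)$. For $j=n,n+1$, we have $p_j=1+O(\delta)$ on the spectrum, so
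$$G_j=1+O(\delta),\qquad X_j=2-\mu+O(\delta),\qquad V_{j+1}=(1+O(\delta))V_j.$$
For $f(\lambda)=1/\lambda$ or $f=p_n$, the mean value theorem gives
$$\int f\,d(\pi_{j+1}-\pi_j)=\frac1{2G_j}\iint\big(f(\lambda)-f(\lambda')\big)\big(p_j(\lambda)-p_j(\lambda')\big)\,d\pi_j\,d\pi_j=\big(4f'(1)+O(\delta)\big)V_n.$$
Also $p_{n+1}-p_n=-(2+O(\delta))\Delta_n$. Consequently,
$$X_{j+1}-X_j=-\Delta_{j+1}+(4\mu+O(\delta))V_n,$$
$$G_{n+1}-G_n=-2\Delta_n+(16+O(\delta))V_n=(-2r_n+O(\delta))V_n.$$

By (3.16),
$$X_{n+2}-2X_{n+1}+X_n=X_{n+1}\Big(\frac1{G_{n+1}}-\frac1{G_n}\Big)+(X_{n+1}-X_n)\Big(\frac1{G_n}-1\Big).$$
Substitution gives $\Delta_{n+1}-\Delta_{n+2}=(kr_n+O(\delta))V_n$, and hence
$$r_{n+2}=r_{n+1}-kr_n+O(\delta).$$
For small $\delta$, the first and third conditions in (3.17) therefore persist.

Moreover, $G_n=X_n/X_{n+1}=1+O(\varepsilon^2)$, while $G_n=(\tau_n-1)^2+O(\varepsilon)$. Thus $\tau_n$ and $\tau_{n+1}$ are $2+O(\varepsilon)$. The second condition persists if $\varepsilon$ is small compared with $\delta$.

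It remains to arrange (3.17) at $n=1$. Fix $e\ne0$ that is not an eigenvector of $M$. All its positive multiples have the same $\pi_1$, with $V_1>0$. For $|\tau_1-2|\le\delta/2$, choose the multiple $e_1$ for which $X_1=\tau_1-8V_1-\ell_1$. Then $r_1=0$, and (3.16) gives
$$\Delta_2-8V_2=X_1\big(1-(\tau_1-1)^{-2}\big)+O(\varepsilon).$$
For small $\varepsilon$, this has opposite signs at $\tau_1=2\pm\delta/2$. Hence $r_1=r_2=0$ for some $\tau_1$ in between. By continuity, (3.17) holds at $n=1$ in a neighbourhood of this start. □

## 4 Examples and applications

**Example 4.1** (Weak convergence without strong convergence). Let $\mu\in(3/2,2)$ and take $\varepsilon$ from Theorem 3.8. Put
$$H_1=L^2[1-\varepsilon,1],\qquad H_2=H_1\times\mathbb R,\qquad Tx=(\sqrt\lambda\,x(\lambda),0),\qquad b=(0,1).$$
Then $\Gamma=\{0\}$, $d=1$, and $M$ has no eigenvalues. By Theorems 3.3 and 3.8, without inertia there is an open set of starts for which
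$$x_n\rightharpoonup0,\qquad x_n+x_{n+1}\to0,\qquad\|Tx_n\|^2\to\frac\mu{2-\mu}.$$
This holds for every $\{s_n\}$, although $T$ has condition number $(1-\varepsilon)^{-1/2}$.

**Example 4.2** (Data classification). Unconstrained training of an extreme learning machine is the least-squares problem for (1.1), where $T$ is the hidden-layer matrix and $b$ contains the labels. The values $\mu=0.9$ and $s_n=0$ used for classification in [13] satisfy the hypotheses on $\mu$ and $s_n$ in Theorem 3.5. So does the sequence $s_n=(n+1)^{-4}$ from the other experiments there. With constant relaxation and inertia as in (C3), training therefore converges linearly from almost every start when the labels cannot be fitted exactly. Without inertia, changing the exponent from $4$ to $1.1$ destroys this property.

The classification experiments in [13] also use variable relaxation and an $\ell_1$ constraint, so our theorems do not cover them. The next example shows that a constraint cannot be added in general.

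**Example 4.3** (A constraint). Let $Tx=(x,0)\in\mathbb R^2$ and $b=(0,d)$, and let $A$ be the normal cone of $[-1,1]$. With no inertia and $\alpha_n\equiv1$, both algorithms of [13] obtain $x_{n+1}$ by projecting $(1-\tau_n)x_n$ onto $[-1,1]$.

Given any $\mu$ and $\{s_n\}$, choose $d$ with $\mu(1+d^2)>3+S_1$. If $2<\tau_1<3$ and $0<|x_1|<1$, no index is active, and $|x_{n+1}|\ge\min\{1,(\tau_1-1)|x_n|\}$. The iterates eventually alternate between $1$ and $-1$, while the minimizer is $0$.

## 5 Conclusions

On an inconsistent linear equation with a least-squares solution, and with constant relaxation, the algorithms of [13] always recover such a solution through midpoints of consecutive iterates. Under (C3), the iterates themselves converge linearly from almost every start when $\mu\le3/2$ and $\sum S_n^2<\infty$. The bound on $\mu$ cannot be raised for any choice of increments, and at $\mu=3/2$ the critical decay exponent of $s_n$ is also $3/2$.

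Two cases remain open. One is the range $1+1/(8-4\mu)\le\sigma\le3/2$ for $\mu\le3/2$. The other is almost-everywhere convergence when the inertial parameters depend on the iterates.
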